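# On the Limits of Contract-Independent Estimation in Non-Markov Multi-State Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bivariate transition rates are meant to be estimated once, without a Markov assumption, and then used to value many insurance contracts. We determine how accurately any method can do this. We consider independent right censoring, a strongly connected transition diagram, and all cash flows with a $d$-dimensional canonical representation whose total payment is bounded by one in absolute value. For every $d\ge2$ and every bound on the tail of the number of jumps, we find the minimax value of the largest valuation error up to constants. The root-$n$ rate holds under a bound on the $p$-th moment of the number of jumps if and only if $p>d-1$. With second moments, two is therefore the last dimension in which this rate is attainable. In dimension two, the required sample size grows linearly with the number of jumps, whereas polylogarithmic growth suffices in dimension one or under the Markov assumption.

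## 1 Introduction

The estimator of Aalen & Johansen [1] is the basic non-parametric tool for censored multi-state data. Datta & Satten [9] observed that it estimates occupation probabilities correctly without the Markov property, and Putter & Spitoni [17] obtained transition probabilities by landmarking. Christiansen [7] applied these ideas to reserves in life insurance, and Bladt & Furrer [5] developed asymptotic theory that allows an unbounded number of jumps.

Second moments and path-dependent payments involve two time points at once. Bathke & Christiansen [3] introduced bivariate rates for this purpose. Bathke [2] constructed estimators for them and studied the consistency of the resulting plug-in value for each fixed cash flow with a two-dimensional canonical representation. His assumptions include a finite second moment of the number of jumps and finite cumulative rates. Bathke & Furrer [4] added asymptotic normality for the perturbed estimator. Both papers stress one advantage over contract-specific methods such as that of Christiansen & Furrer [8]: a single table can be estimated and distributed before the contracts are known.

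If contracts are chosen after the table is published, the relevant error is the largest one over all contracts. To our knowledge, its order has not been determined. We do so for contracts whose total payment lies in $[-1,1]$ on every path allowed by a strongly connected transition diagram. Theorem 5.1 treats an arbitrary tail bound on the number $N$ of jumps.

To illustrate it, suppose that $\mathbb E[N^2]\le K^2$ with $K\ge1$. Let $\nu$ be the expected number of individuals followed to the contract horizon, and suppose that $\nu\ge K^{d-1}$. The minimax error then has the following order.

| Dimension | Minimax error |
|---|---|
| $d=2$ | $\sqrt{K/\nu}$ |
| $d=3$ | $\sqrt{(K^2/\nu)\log(e\nu/K^2)}$ |
| $d\ge4$ | $(K^{d-1}/\nu)^{2/(d+1)}$ |

The lower bounds apply to all estimators, including those that use entire observed histories. They are proved with processes that satisfy the assumptions of [2]. For $d=1$, and for Markov processes with $d=2$, the error is at most $\nu^{-1/2}$ times a power of $\log(2K\nu)$. We also show that, for finite cumulative rates, Bathke's estimator without perturbation is root-$n$ consistent uniformly over a class of sojourn contracts. That class contains the contracts used in our two-dimensional lower bound.

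The upper bound combines chaining with the inequality of Bohnenblust & Hille [6]. Eskenazis & Ivanisvili [10] brought this inequality into learning theory, see also [11]. They learn one unknown bounded polynomial under a known distribution, whereas we integrate all such polynomials against an unknown distribution. The lower bound uses a Bayesian form of Assouad's method [19] and random signs in the manner of Kahane, Salem and Zygmund [12]. Two further steps are specific to our problem. One turns a bounded cash flow, including its transition payments, into a bounded multilinear form. The other places individuals with different numbers of jumps on different Haar scales, so that a single bounded contract collects the errors from all scales.

Sections 2 and 3 fix the model and the notation, and Section 4 describes the contracts. Section 5 contains the main result. Section 6 makes the comparison with Markov models, and Section 7 returns to the estimator of [2]. Standard inequalities are stated in the Appendix.

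## 2 Multi-State Model and Data

We work within one landmark group and call the landmark time $0$. The state space is $\mathcal Z=\{1,\dots,S\}$ with $S\ge2$, the initial state is $1$, and $\tau$ is the contract horizon.

A set $\mathcal E$ of pairs of distinct states lists the possible transitions. Unless stated otherwise, the directed graph $(\mathcal Z,\mathcal E)$ is **strongly connected**. We label the states so that $(1,2)\in\mathcal E$. Let $\mathcal X$ be the set of càdlàg paths on $[0,\tau]$ that start in $1$ and make finitely many jumps, all in $\mathcal E$.

The state process $Z$ is a random element of $\mathcal X$. We put $I_i(t)=\mathbf 1\{Z(t)=i\}$, let $N_{ij}$ count the jumps from $i$ to $j$, and write $N=\sum_{(i,j)\in\mathcal E}N_{ij}(\tau)$.

**Assumption 2.1.** The pairs $(Z^m,R^m)$, $m\le n$, are independent copies of $(Z,R)$, where $R>0$ is independent of $Z$. We observe $R^m\wedge\tau$ and the path $Z^m$ up to that time. With $G(u)=\mathbb P(R\ge u)$, we have
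$$\nu:=nG(\tau)\ge1 .$$

The censoring law is otherwise arbitrary. The lower bounds hold even when it is known.

## 3 Notation

Laws on $\mathcal X$ are written $\mathsf P,\mathsf Q$, and $\mathsf PB$ is the expectation of a function $B$ under $\mathsf P$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $S$ and, where it occurs, the moment order $p$. The same holds for the constants in $\asymp$. Expectations of suprema are outer expectations when necessary.

For a multilinear form $A$, the norm $\|A\|$ is the supremum of $|A(v_1,\dots,v_d)|$ over vectors with entries in $[-1,1]$. The supremum over Euclidean unit vectors is $\|A\|_{\rm op}$.

Let $\bar{\mathcal E}=\mathcal E\cup\{(i,i):i\in\mathcal Z\}$. A *grid* is a non-empty finite set $0<t_1<\dots<t_L\le\tau$. Given a grid, we encode a path $x$ by the vector $v(x)$ with entries
$$v(x)(l,e)=\mathbf 1\{(x(t_l^-),x(t_l))=e\},\qquad l\le L,\ e\in\bar{\mathcal E}.$$
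We order the entries first by $e$ and then by $l$. A *change* of a vector is a pair of unequal consecutive entries. If $x$ has $N$ jumps, then $v(x)$ has at most $4N+S^2$ changes.

## 4 Capped Cash Flows

**Definition 4.1.** A total payment $B:\mathcal X\to\mathbb R$ has a *$d$-dimensional canonical representation* if it is a finite sum of terms
$$\int_{(0,\tau]^r}b(\boldsymbol u)\prod_{a=1}^hI_{i_a}(u_a^-)\;\mu(\mathrm du_1,\dots,\mathrm du_h)\prod_{a=h+1}^rN_{i_aj_a}(\mathrm du_a),\qquad 0\le h\le r\le d.\tag{4.1}$$
Here $\mu$ is a finite signed measure. The function $b$ is bounded, measurable and continuous from below, meaning that $b(\boldsymbol u')\to b(\boldsymbol u)$ when $\boldsymbol u'\to\boldsymbol u$ with $\boldsymbol u'\le\boldsymbol u$. We call $B$ *capped* if $|B|\le1$ on $\mathcal X$, and write $\mathcal C_d$ for the set of capped payments of this form.

For $d=1,2$, formula (4.1) covers the representations in [2], whose payment functions enter through their left limits. The $d$-th power of a one-dimensional cash flow is $d$-dimensional. The cap concerns only the net total, so individual sojourn and transition payments may be arbitrarily large.

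**Definition 4.2.** An estimator is a family $(\hat V(B))_{B\in\mathcal C_d}$ of universally measurable functions of the data. The minimax error over a set $\mathcal M$ of laws is
$$\mathcal R_d(\mathcal M)=\inf_{\hat V}\ \sup_{\mathsf P\in\mathcal M}\ \mathbb E\sup_{B\in\mathcal C_d}|\hat V(B)-\mathsf PB|.$$

Let $\mathcal F_d$ be the set of measurable functions $B$ on $\mathcal X$ with the following property. For every grid there is a $d$-linear form $A$ with $\|A\|\le1$ such that $B(x)=A(v(x),\dots,v(x))$ for all paths $x$ that jump only on that grid. Such functions are bounded by one.

**Lemma 4.3.** *There is a constant $C$ such that $\mathcal C_d\subseteq C\mathcal F_d$.*

*Proof.* Fix $B\in\mathcal C_d$ and a grid. For each state, fix a walk in the diagram from it to $1$ and a walk from $1$ to it.

Take any sequence $z_l=(y_l^-,y_l)\in\bar{\mathcal E}$, $l\le L$, and put $y_0=1$ and $t_0=0$. For small $\delta$, define a path in $\mathcal X$ as follows. It stays in $y_{l-1}$ on $[t_{l-1},t_l-\delta]$. During $(t_l-\delta,t_l)$ it follows the fixed walks from $y_{l-1}$ to $1$ and from $1$ to $y_l^-$. At $t_l$ it takes the value $y_l$, and after $t_L$ it is constant.

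By continuity from below and dominated convergence, the payment on this path has a limit $F(z)\in[-1,1]$ as $\delta\downarrow0$. The limit is obtained from (4.1) by two substitutions:

- The state at $u^-$ is $y_{l-1}$ for $u\in(t_{l-1},t_l)$, is $y_l^-$ for $u=t_l$, and is $y_L$ for $u>t_L$.
- Each counting measure sits on the grid, and its mass at $t_l$ is a function of $z_{l-1}$ plus a function of $z_l$.

Every factor is affine in the indicators $\mathbf 1\{z_l=e\}$. Hence $F$ is a polynomial of degree at most $d$ in them.

Suppose that $z$ encodes a path $x$ that jumps only on the grid. Then $y_l^-=y_{l-1}$, so all inserted walks are closed. If each is traversed $m$ times, the limiting payment is a polynomial in $m$ bounded by one for $m=0,1,2,\dots$. It is therefore constant, and comparing $m=0$ with $m=1$ gives $F(z)=B(x)$.

It remains to polarise $F$. Eliminate the indicators with $e=(1,1)$, and write $F$ as a polynomial of degree at most $d$ that is affine in each block $(v(l,e))_{e\ne(1,1)}$. If all variables lie in $[0,S^{-2}]$, its value is the expectation of $F(z)$ for independent $z_l$ with these probabilities. It thus lies in $[-1,1]$.

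For $v$ with entries in $[0,1]$, the polynomial $\lambda\mapsto F(\lambda v)$ is consequently bounded by one on $[0,S^{-2}]$. Its coefficients, which are the homogeneous parts $F_r(v)$, are bounded by $C$. The symmetric $r$-linear form associated with $F_r$ satisfies
$$r!\,A_r(v_1,\dots,v_r)=\sum_{U\subseteq\{1,\dots,r\}}(-1)^{r-|U|}F_r\Big(\sum_{a\in U}v_a\Big).$$
Splitting vectors into positive and negative parts gives $\|A_r\|\le C$. Finally, the linear form $\ell(v)=\sum_{e\in\bar{\mathcal E}}v(1,e)$ equals one on every $v(x)$. The form $A=\sum_{r=0}^dA_r\otimes\ell^{\otimes(d-r)}$ represents $B$ and has norm at most $C$. ∎

## 5 Minimax Rates for Simultaneous Valuation

In this section $d\ge2$ unless stated otherwise, and $D_k=2^{k(d-1)}$. For a sequence $1=q_0\ge q_1\ge\dots\ge0$, let $\mathcal M(q)$ be the set of laws with $\mathsf P(N\ge2^k)\le q_k$ for all $k$. Put
$$\psi(\nu)=\inf_{J\ge1}\Big\{q_J+\sum_{k=0}^{J-1}\sqrt{q_kD_k/\nu}\Big\}.$$

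**Theorem 5.1.** *Let the diagram be strongly connected, let Assumption 2.1 hold, and let $d\ge2$. Then*
$$\mathcal R_d(\mathcal M(q))\asymp\psi(\nu),$$
*with constants that depend only on $d$ and $S$. The average payment of the individuals with $R^m\ge\tau$ attains this order. For fixed $q$, the minimax error is $O(\nu^{-1/2})$ if and only if $\sum_k\sqrt{q_kD_k}<\infty$.*

**Corollary 5.2.** *In the same setting, let $p>0$ and $K\ge1$, and let $\mathcal M_{p,K}$ be the set of laws with $\mathbb E[N^p]\le K^p$. Put $\zeta=K^{d-1}/\nu$. If $\zeta\le1$, then*
$$\mathcal R_d(\mathcal M_{p,K})\asymp\begin{cases}\sqrt\zeta,&p>d-1,\\ \sqrt{\zeta\log(e/\zeta)},&p=d-1,\\ \zeta^{p/(p+d-1)},&p<d-1.\end{cases}$$
*If $\zeta>1$, then $\mathcal R_d(\mathcal M_{p,K})\asymp1$.*

For capped two-dimensional cash flows, the second moment can thus be replaced by any moment of order greater than one without loss in the minimax rate. A first moment does not suffice.

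Both results follow from the next two lemmas.

**Lemma 5.3.** *Let $(a_m,Z^m)$, $m\le n$, be independent and identically distributed, with $|a_m|\le1$ and with the law of $Z^m$ in $\mathcal M(q)$. Then*
$$\mathbb E\sup_{B\in\mathcal F_d}\Big|\frac1n\sum_{m=1}^na_mB(Z^m)-\mathbb E[a_1B(Z^1)]\Big|\le C\psi(n).$$

Let $k_0$ be the least integer with $2^{k_0}\ge2dS$.

**Lemma 5.4.** *Let finitely many weights $p_k>0$ be given, with indices $k\ge k_0$ and sum at most one. There is a finite family $\mathcal M$ of laws with*
$$\mathcal R_d(\mathcal M)\ge c\sum_k\min\big\{p_k,\sqrt{p_kD_k/\nu}\big\}.$$
*Each law in $\mathcal M$ has finite support. It is a mixture whose $k$-th component has weight $p_k$ and satisfies $N\le2^k$, with the remaining weight on the constant path. The bound uses only contracts with sojourn payments.*

Finitely supported laws have bounded jump counts and finite cumulative rates, so they meet the assumptions of [2]. The condition on the diagram cannot be dropped.

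**Proposition 5.5.** *Suppose that every state is reachable from $1$, but that the diagram is not strongly connected. Then the minimax error is at least $1/2$ for every $n$ and every $d\ge1$, even over Markov laws with $N\le S$.*

**Remark 5.6.** A model with an absorbing state therefore needs a smaller class of contracts. Our upper bounds apply to those contracts that remain capped when the diagram is enlarged to a strongly connected one.

We now turn to the proofs.

*Proof of Lemma 5.3.* Let $\sigma_m$ be independent uniform signs. We first show that, for $0$–$1$ vectors $v_1,\dots,v_n$ of any common length with at most $K\ge1$ changes each,
$$\mathbb E\sup_{\|A\|\le1}\Big|\sum_m\sigma_mA(v_m,\dots,v_m)\Big|\le C\sqrt{nK^{d-1}}.\tag{5.1}$$

Let $\Phi(t)\le nK$ be the total number of changes of all the vectors up to position $t$. The *cells of level $j\ge0$* are the non-empty level sets of $\lfloor2^j\Phi/n\rfloor$. They are intervals. Level $0$ has at most $K+1$ cells, and each cell splits into at most two cells at the next level. On any cell of level $j$, fewer than $n2^{-j}$ of the vectors are non-constant.

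Let $v_m^j$ be constant on each cell of level $j$ and agree with $v_m$ at the first position of that cell. Put $w_m^0=v_m^0$ and $w_m^j=v_m^j-v_m^{j-1}$. Since $v_m^j=v_m$ once $2^j\ge n$, we have a finite expansion $v_m=\sum_jw_m^j$.

Regard $w_m^j$ as a function on the cells of level $j$, with values in $\{0,\pm1\}$. For $j\ge1$ it can be non-zero only on the second part of a parent cell on which $v_m$ is non-constant. Therefore:

- each $w_m^j$ is non-zero on at most $K+1$ cells;
- on each cell, $w_m^j$ is non-zero for at most $n2^{1-j}$ indices $m$.

Fix levels $j_1,\dots,j_d$ with maximum $j$. For a tuple $\boldsymbol c$ of cells of these levels, put
$$T_{\boldsymbol c}=\sum_m\sigma_m\prod_{a=1}^dw_m^{j_a}(c_a),$$
and let $n_{\boldsymbol c}$ be the number of non-zero summands. The two properties give $\sum_{\boldsymbol c}n_{\boldsymbol c}\le n(K+1)^d$ and $n_{\boldsymbol c}\le n2^{1-j}$.

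The numbers $A(\mathbf 1_{c_1},\dots,\mathbf 1_{c_d})$ are the coefficients of a form of norm at most one. The exponent conjugate to $2d/(d+1)$ is $\rho=2d/(d-1)$. Lemma A.1 and the inequalities of Hölder and Khintchine yield
$$\begin{aligned}\mathbb E\sup_{\|A\|\le1}\Big|\sum_m\sigma_mA(w_m^{j_1},\dots,w_m^{j_d})\Big|&\le C\Big(\sum_{\boldsymbol c}\mathbb E|T_{\boldsymbol c}|^\rho\Big)^{1/\rho}\le C\Big(\sum_{\boldsymbol c}n_{\boldsymbol c}^{\rho/2}\Big)^{1/\rho}\\&\le C(nK^d)^{1/\rho}(n2^{-j})^{1/2-1/\rho}=C\sqrt{nK^{d-1}}\;2^{-j/(2d)}.\end{aligned}$$
At most $(j+1)^d$ tuples of levels have maximum $j$. Summing over them proves (5.1).

Now symmetrise the expression in the lemma, and take the grid formed by $\tau$ and all jump times in the sample. The symmetrised supremum over $\mathcal F_d$ is at most the corresponding supremum over forms on this grid, which is measurable. Conditionally on the sample, the contraction principle removes the weights $a_m$.

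Fix $J\ge1$. Group $0$ consists of the paths with $N<2$, and group $k$, for $1\le k<J$, of those with $2^k\le N<2^{k+1}$. If group $k$ has $n_k$ members, its contribution is at most $C\sqrt{n_kD_k}$ by (5.1). Each remaining path contributes at most one. We have $\mathbb En_k\le nq_k$, and the expected number of remaining paths is at most $nq_J$. Jensen's inequality and division by $n$ complete the proof. ∎

*Proof of Lemma 5.4.* We use the following reduction. Let $(\mathsf P_\theta)$ be a finite family of laws and let $B_\theta\in\mathcal C_d$. Draw $\theta$ uniformly, generate the data from $\mathsf P_\theta$, and let $\theta'$ be a conditionally independent draw from the posterior. The joint law of the data and $\theta'$ equals that of the data and $\theta$. The triangle inequality therefore gives
$$2\,\mathcal R_d(\{\mathsf P_\theta\})\ge\mathbb E[\mathsf P_\theta B_\theta-\mathsf P_{\theta'}B_\theta].\tag{5.2}$$

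*Step 1: the contracts.* Choose $\tau'\in(0,\tau)$ with $\mathbb P(R>\tau')\le2G(\tau)$. Put $M_k=2^{k-k_0}$, and let $M_*$ be the largest of these numbers. Divide $(\tau',\tau]$ into $d$ windows, and each window into $2M_*$ slots.

Given a path, define step functions $f^1,\dots,f^d$ on $[0,1)$. On the $l$-th of $2M_*$ equal intervals, $f^a$ equals $I_1(u^-)-I_2(u^-)$, where $u$ is the right endpoint of slot $l$ in window $a$.

Let $h_{k,i}$ be $+1$ on the first half and $-1$ on the second half of $[(i-1)/M_k,i/M_k)$, and zero elsewhere. Define $f^{k,a}\in\mathbb R^{M_k}$ by $f_i^{k,a}=M_k\int f^ah_{k,i}$. Bessel's inequality gives
$$\sum_k\|f^{k,a}\|_2^2/M_k\le\|f^a\|_\infty^2.\tag{5.3}$$

The parameter is $\theta=(\theta^k)_k$, where $\theta^k$ is a $d$-linear form on $\mathbb R^{M_k}$ with coefficients $\pm1$. By Lemma A.3 and Markov's inequality, there is $\Gamma=\Gamma(d)$ such that each event $\Omega_k=\{\|\theta^k\|_{\rm op}\le\Gamma\sqrt{M_k}\}$ has probability at least $3/4$. Set
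$$B_{k,\theta}=M_k^{-(d+1)/2}\,\theta^k(f^{k,1},\dots,f^{k,d}),\qquad B_\theta=\frac1{2^d\Gamma}\sum_k\mathbf 1_{\Omega_k}B_{k,\theta}.$$
Since $d\ge2$, we can apply Cauchy–Schwarz to two factors and use (5.3) for all of them. This gives
$$|B_\theta|\le2^{-d}\sum_k\prod_{a=1}^d\frac{\|f^{k,a}\|_2}{\sqrt{M_k}}\le2^{-d}\prod_{a=1}^d\|f^a\|_\infty.\tag{5.4}$$
Hence $B_\theta\in\mathcal C_d$, regardless of the number of scales.

*Step 2: the laws.* Put $\alpha=3^{-d-2}$ and
$$\beta_k=\alpha\min\{(\nu p_k)^{-1/2},M_k^{-(d-1)/2}\}.$$
Let $\phi$ be the projection of $\mathbb R$ onto $[-1/2,1/2]$.

Under $\mathsf P_\theta$, select component $k$ with probability $p_k$. In that component, draw $\omega^1,\dots,\omega^{d-1}$ independently and uniformly from $\{\pm1\}^{M_k}$. With $\mathbf e_i$ the $i$-th unit vector, put
$$H_i^\theta=\theta^k(\omega^1,\dots,\omega^{d-1},\mathbf e_i).$$
Given these vectors, draw independent signs $\omega_i^d$ with means $\phi(\beta_kH_i^\theta)$.

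Now take a path with $f^a=\sum_i\omega_i^ah_{k,i}$ for every $a$. It stays in $1$ up to $\tau'$. Whenever a switch between $1$ and $2$ is required, it follows a fixed shortest walk at fixed times inside the slot concerned. It makes at most $2dSM_k\le2^k$ jumps.

For this path, $f^{k,a}=\omega^a$ and $f^{k',a}=0$ for $k'\ne k$. For the constant path all these vectors vanish.

*Step 3: the values.* Let $r_k\in[-1,1]$ be the average of the $M_k^d$ products of corresponding coefficients of $\theta^k$ and $\theta'^k$. Put $s_k=p_k\beta_kM_k^{(d-1)/2}$. Only component $k$ contributes to $B_{k,\theta}$, so
$$\mathsf P_{\theta'}B_{k,\theta}=p_kM_k^{-(d+1)/2}\sum_i\mathbb E_\omega\big[H_i^\theta\,\phi(\beta_kH_i^{\theta'})\big].$$
If $\phi$ is replaced by the identity, this equals $s_kr_k$. To bound the difference, use $|\phi(y)-y|\le y^2$, the identity $\|H_i^\theta\|_{L^2}=M_k^{(d-1)/2}$, and Bonami's bound $\|H_i^{\theta'}\|_{L^4}^2\le3^{d-1}M_k^{d-1}$. Cauchy–Schwarz gives, for all $\theta,\theta'$,
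$$|\mathsf P_{\theta'}B_{k,\theta}-s_kr_k|\le3^{d-1}p_k\beta_k^2M_k^{d-1}\le3^{d-1}\alpha s_k.\tag{5.5}$$

*Step 4: the information in the data.* Reversing one coefficient of $\theta^k$ changes one conditional mean, by at most $2\beta_k$. For two signs with means $y,y'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most the chi-square divergence, and hence at most $\frac43(y-y')^2$. An individual with $R\le\tau'$ carries no information on $\theta$. The divergence between the two laws of the sample is thus at most
$$n\cdot2G(\tau)\cdot p_k\cdot\tfrac{16}3\beta_k^2\le\tfrac{32}3\alpha^2.$$

By Pinsker's inequality their total variation distance is at most $3\alpha$. This remains true after averaging over the other coefficients. For any single coefficient $\vartheta$, with posterior copy $\vartheta'$, we obtain
$$\mathbb E[\vartheta\vartheta']=\mathbb E\big[\mathbb E[\vartheta\mid\text{data}]^2\big]\le\mathbb E\big|\mathbb E[\vartheta\mid\text{data}]\big|\le3\alpha.$$
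Hence $\mathbb Er_k\le3\alpha$. Since $1-r_k\le2$, it follows that $\mathbb E[\mathbf 1_{\Omega_k}(1-r_k)]\ge\frac12-3\alpha$.

Apply (5.5) to the pairs $(\theta,\theta)$ and $(\theta,\theta')$. This gives
$$2^d\Gamma\;\mathbb E[\mathsf P_\theta B_\theta-\mathsf P_{\theta'}B_\theta]\ge\big(\tfrac12-3\alpha-2\cdot3^{d-1}\alpha\big)\sum_ks_k\ge\tfrac14\sum_ks_k.$$
As $s_k\asymp\min\{p_k,\sqrt{p_kD_k/\nu}\}$, the lemma follows from (5.2). ∎

*Proof of Theorem 5.1.* For the upper bound, let $n'$ be the number of individuals with $R^m\ge\tau$, and let $\hat{\mathsf P}$ be the empirical law of their paths. If $n'=0$, take the point mass at the constant path. Put $n''=n'\vee1$.

Given $n'$, Lemmas 4.3 and 5.3 bound the expected uniform error of $\hat{\mathsf P}B$ by $C\psi(n'')$. This includes $n'=0$, because $\psi(1)\ge1$. We have $\psi(n'')\le(1+\sqrt{\nu/n''})\,\psi(\nu)$. Since $n'$ is binomial,
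$$\mathbb E[\nu/n'']\le2\,\mathbb E[\nu/(n'+1)]\le2.\tag{5.6}$$
The upper bound follows.

For the lower bound, let $J$ be the least index with $\nu q_J<D_J$. Then $J\ge1$, and $q_J\le\sqrt{q_JD_J/\nu}\le C\sqrt{q_{J-1}D_{J-1}/\nu}$. Therefore
$$\psi(\nu)\le C\sum_{k<J}\sqrt{q_kD_k/\nu}.\tag{5.7}$$

For $k_0\le k<J$, put
$$p_k=\tfrac12\big(q_k-q_{k+1}\mathbf 1\{k+1<J\}\big)+\tfrac14q_{J-1}2^{k-J+1}.$$
Then $q_k/2\le\sum_{l\ge k}p_l\le q_k$, so the laws in Lemma 5.4 belong to $\mathcal M(q)$. Moreover, $\nu p_k\ge\frac14D_{J-1}2^{k-J+1}\ge D_k/4$. Since $D_k$ grows geometrically,
$$\sum_{k_0\le k<J}\sqrt{q_kD_k/\nu}\le\sum_{l}\sqrt{2p_l/\nu}\sum_{k\le l}\sqrt{D_k}\le C\sum_l\sqrt{p_lD_l/\nu}\le C\,\mathcal R_d(\mathcal M(q)).$$

The terms with $k<k_0$ in (5.7) sum to at most $C\nu^{-1/2}$. To cover them, let $\theta=\pm1$. Let the process make a single jump from $1$ to $2$, at a fixed time in $(\tau',\tau)$, with probability $(1+\theta\alpha\nu^{-1/2})/2$, and otherwise stay in $1$. Both laws are in $\mathcal M(q)$. With $B_\theta=\theta I_2(\tau^-)$, the argument of Step 4 and (5.2) give the lower bound $\alpha(1-3\alpha)/(4\sqrt\nu)$.

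Finally, if $\sum_k\sqrt{q_kD_k}<\infty$, then letting $J\to\infty$ shows that $\psi(\nu)=O(\nu^{-1/2})$. Conversely, suppose that $\sqrt\nu\,\psi(\nu)$ is bounded. For each $k$ with $q_k>0$, near-minimisers must satisfy $J>k$ when $\nu$ is large. The partial sums of the series are therefore bounded. ∎

*Proof of Corollary 5.2.* Suppose that $\zeta\le1$, and put $\lambda=\zeta^{-1/(p+d-1)}$. For a law in $\mathcal M_{p,K}$, take $q_k=\mathsf P(N\ge2^k)$ for $k\ge1$. Then $\sum_kq_k2^{kp}\le CK^p$.

Let $J\ge1$ be minimal with $2^J\ge\lambda K$, so that $q_J\le\lambda^{-p}$. The terms with $2^k\le K$ contribute at most $C\sqrt\zeta$. Applying Cauchy–Schwarz to the others gives
$$\psi(\nu)\le\lambda^{-p}+C\sqrt\zeta\,\Big(1+\sum_{k:\,K<2^k<\lambda K}(2^k/K)^{d-1-p}\Big)^{1/2}.$$
This yields all three upper bounds, because the estimator in Theorem 5.1 does not depend on $q$.

For the lower bounds, let $k(y)$ be the least $k\ge k_0$ with $2^k\ge y$. We apply Lemma 5.4 with weights satisfying $\sum_kp_k2^{kp}=K^p$.

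- If $p>d-1$, use the single index $k(K)$. Its weight is of order one, and the bound is $c\sqrt\zeta$.
- If $p<d-1$, use the single index $k(\lambda K)$. Both terms in the minimum have order $\lambda^{-p}$.
- If $p=d-1$, use $\ell=1+\lfloor\log_2(1/\zeta)/(2p+1)\rfloor$ consecutive indices starting at $k(K)$, with $p_k=K^p2^{-kp}/\ell$. Then $\sqrt{p_kD_k/\nu}=\sqrt{\zeta/\ell}$. Since $2^{\ell p}\sqrt\ell\le C\zeta^{-1/2}$, we also have $p_k\ge c\sqrt{\zeta/\ell}$. The bound is $c\sqrt{\zeta\ell}$.

If $\zeta>1$, the first choice gives a constant lower bound for every $p$, and the estimator $\hat V=0$ has error at most one. ∎

*Proof of Proposition 5.5.* Some transition $(i,j)$ lies on no cycle, so it occurs at most once on any path. Let the process reach $i$ deterministically along a shortest walk before $\tau/2$. Choose distinct times $t_{l,\pm1}\in(\tau/2,\tau)$ for $l\le L$.

For $\theta\in\{\pm1\}^L$, let the process move to $j$ at time $t_{l,\theta_l}$, with $l$ uniform, and remain there. This law is Markov. Take $B_\theta=\int b_\theta\,\mathrm dN_{ij}$, where $b_\theta$ is continuous, bounded by one, and satisfies $b_\theta(t_{l,\pm1})=\pm\theta_l$.

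Revealing the uncensored paths can only lower the minimax error. They disclose at most $n$ signs and leave the others uniform. Thus (5.2) gives the bound $(1-n/L)/2$. Let $L\to\infty$. ∎

## 6 The Cost of Dropping the Markov Assumption

**Theorem 6.1.** *Let the diagram be strongly connected, let Assumption 2.1 hold, and let $K\ge1$. Write $\mathcal M^{\rm Mar}_K$ for the Markov laws in $\mathcal M_{1,K}$, which need not be time-homogeneous. Then*
$$\mathcal R_1(\mathcal M_{1,K})\le C\,\frac{\log^{1/2}(2K\nu)}{\sqrt\nu},\qquad\mathcal R_2(\mathcal M^{\rm Mar}_K)\le C\,\frac{\log^{3/2}(2K\nu)}{\sqrt\nu}.$$

Fix a small target error and suppose that $\mathbb E[N^2]\le K^2$. One-dimensional contracts then need $\nu=O(\log K)$. Two-dimensional contracts need $\nu=O(\log^3K)$ under the Markov assumption. Without it, Corollary 5.2 shows that $\nu$ must be of order $K$.

The second bound comes from a stability property of Markov laws. Let $\delta(\mathsf P,\mathsf Q)$ be the supremum of the absolute differences between the probabilities of events $\{Z(u_1)=i_1,\dots,Z(u_4)=i_4\}$.

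**Lemma 6.2.** *There is a constant $C_0$ such that, for $\mathsf P,\mathsf Q\in\mathcal M_K^{\rm Mar}$ and every integer $J\ge1$,*
$$\sup_{B\in\mathcal C_2}|\mathsf PB-\mathsf QB|\le C_0\Big(J\,\delta(\mathsf P,\mathsf Q)+\sqrt{K2^{-J}}\Big).$$

*Proof of Lemma 6.2.* Fix $B\in\mathcal C_2$ and $\eta>0$. By Lemma 5.3, there are finitely supported laws within $\eta$ of $\mathsf P$ and $\mathsf Q$, uniformly on $\mathcal F_2$. Take a grid containing all their jump times. Let $A$ represent $B$ on this grid, with $\|A\|\le C$, and define $B'(x)=A(v(x),v(x))$ for all $x\in\mathcal X$.

On paths that jump only on some other grid, each entry of $v(x)$ is a fixed sum of at most $S$ entries of the encoding for that grid. Hence $B'\in C\mathcal F_2$. Since $B=B'$ on the two finite supports,
$$|\mathsf PB-\mathsf QB|\le|\mathsf PB'-\mathsf QB'|+C\eta.$$

Put $Y_l=(Z(t_l^-),Z(t_l))$. For fixed $e,e'$, let $U_l=\mathbf 1\{Y_l=e\}$ and $U'_l=\mathbf 1\{Y_l=e'\}$. By Lemma A.4(a), it suffices to bound $\gamma_2(\Delta)$ for the matrix
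$$\Delta_{ll'}=\mathsf P(U_lU'_{l'})-\mathsf Q(U_lU'_{l'}).$$
Its entries are bounded by $\delta=\delta(\mathsf P,\mathsf Q)$, as one sees by taking left limits.

We use the dyadic splitting familiar from the triangular projection [13]. Put
$$\Phi(l)=\sum_{u=2}^l(\mathsf P+\mathsf Q)(Y_u\ne Y_{u-1})\le4K.$$
The cells of level $j$ are now the level sets of $\lfloor2^j\Phi/(5K)\rfloor$. Level $0$ has one cell.

Consider the entries whose two indices are first separated at level $j$. They form blocks with disjoint rows and disjoint columns. Within a block, all row times precede all column times, or conversely. Conditioning on the state at the last time of the earlier group shows that the block has rank at most $2S$. By Lemma A.4(b) and (c), levels $1,\dots,J$ together contribute at most $J\sqrt{2S}\,\delta$.

The remaining entries form diagonal blocks, one for each cell of level $J$. If $l_0$ is the first index of such a cell, write
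$$U_lU'_{l'}=U_{l_0}U'_{l_0}+(U_l-U_{l_0})U'_{l'}+U_{l_0}(U'_{l'}-U'_{l_0}).$$
The first term gives a constant block of $\gamma_2$-norm at most $\delta$. Under either law, the expectation of each other term is an inner product in $L^2$. One factor has norm at most one, and the other has norm at most $\sqrt{5K2^{-J}}$. Hence
$$\gamma_2(\Delta)\le(J\sqrt{2S}+1)\,\delta+4\sqrt{5K2^{-J}}.$$
Sum over $e,e'$ and let $\eta\to0$. ∎

*Proof of Theorem 6.1.* Let $\hat{\mathsf P}$, $n'$ and $n''$ be as in the proof of Theorem 5.1. Suppose that the $n'$ paths make $\Sigma$ jumps in total. The events defining $\delta$ then select at most $S^4(\Sigma+1)^4$ different subsets of these paths. Symmetrisation, the maximal inequality and Jensen's inequality give
$$\mathbb E[\delta(\hat{\mathsf P},\mathsf P)\mid n']\le C\sqrt{\log(2Kn'')/n''}.$$

The same bound holds for $\sup_{B\in\mathcal C_1}|\hat{\mathsf P}B-\mathsf PB|$. Indeed, Lemma 4.3 bounds the symmetrised supremum by $C$ times a maximum over at most $S^2(\Sigma+1)$ coordinates. By Cauchy–Schwarz, Jensen and (5.6), both unconditional expectations are at most $C\sqrt{\log(2K\nu)/\nu}$. This proves the first assertion.

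For the second, put $J=\lceil\log_2(2K\nu)\rceil$ and
$$\hat V(B)=\inf_{\mathsf Q\in\mathcal M_K^{\rm Mar}}\big\{\mathsf QB+C_0J\,\delta(\mathsf Q,\hat{\mathsf P})\big\}.$$
By right-continuity, both $\delta$ and the Markov property are determined by countably many times. Thus $\hat V(B)$ is the infimum of a jointly Borel function over a Borel set of laws, and is universally measurable. Taking $\mathsf Q=\mathsf P$ in one direction and using Lemma 6.2 in the other gives
$$|\hat V(B)-\mathsf PB|\le C_0J\,\delta(\hat{\mathsf P},\mathsf P)+C_0\nu^{-1/2}$$
for all $B\in\mathcal C_2$. Take expectations. ∎

## 7 Uniform Convergence of the Bivariate Aalen–Johansen Plug-in Estimator

Here the diagram is arbitrary. Let $\mathcal S$ consist of the sojourn contracts
$$B=\sum_{i,j}\int_{(0,\tau]^2}I_i(u_1^-)I_j(u_2^-)\,B_{ij}(\mathrm d\boldsymbol u)$$
whose finite signed measures satisfy
$$\Big|\sum_{i,j}\int f_i(u_1)g_j(u_2)\,B_{ij}(\mathrm d\boldsymbol u)\Big|\le1$$
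for all measurable $f_i,g_j$ with values in $[-1,1]$. These contracts are capped on the complete diagram. By (5.4), the class contains the contracts of Lemma 5.4 for $d=2$. For strongly connected diagrams, the two-dimensional lower bounds of Corollary 5.2 therefore hold already for $\mathcal S$.

Write $I=(I_i)_i$, $P(t)=\mathbb EI(t)$ and $\boldsymbol P(\boldsymbol t)=\mathbb E[I(t_1)\otimes I(t_2)]$. The estimators of [2, Section 5] with perturbation $\epsilon\ge0$ can be written as
$$\begin{aligned}\hat P(t)&=I(0)+\frac1n\sum_m\int_{(0,t\wedge R^m]}w^m(u)\,I^m(\mathrm du),\\ \hat{\boldsymbol P}(\boldsymbol t)&=\hat P(t_1)\otimes I(0)+I(0)\otimes\hat P(t_2)-I(0)\otimes I(0)\\&\quad+\frac1n\sum_m\int_{(0,\boldsymbol t\wedge R^m]}\boldsymbol w^m(\boldsymbol u)\,I^m(\mathrm du_1)\otimes I^m(\mathrm du_2).\end{aligned}\tag{7.1}$$
The bivariate weight is
$$\boldsymbol w^m(\boldsymbol u)=\frac{\hat{\boldsymbol P}_{\boldsymbol j}(\boldsymbol u^-)}{\boldsymbol I^{(n)}_{\boldsymbol j}(\boldsymbol u^-)\vee\epsilon},\qquad\boldsymbol j=(Z^m(u_1^-),Z^m(u_2^-)).$$
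Here $\boldsymbol I^{(n)}_{\boldsymbol j}(\boldsymbol u^-)$ is the fraction of individuals with these two states and with $R\ge u_1\vee u_2$. The weight $w^m$ is the univariate analogue. The plug-in value is $\hat V(B)=\sum_{i,j}\int\hat{\boldsymbol P}_{ij}(\boldsymbol u^-)B_{ij}(\mathrm d\boldsymbol u)$.

**Theorem 7.1.** *Fix the laws of $Z$ and $R$, with $G(\tau)>0$ and $\mathbb E[N^2]<\infty$, and sample as in Assumption 2.1. Suppose that, with the convention $1/0=\infty$,*
$$\sum_{i\ne j}\mathbb E\int\frac{N_{ij}(\mathrm du)}{P_i(u^-)}+\sum_{i\ne j,\,k\ne l}\mathbb E\iint\frac{N_{ij}(\mathrm du_1)N_{kl}(\mathrm du_2)}{\boldsymbol P_{ik}(\boldsymbol u^-)}<\infty.\tag{7.2}$$
*Then, for any deterministic perturbations $\epsilon_n\ge0$,*
$$\sup_{B\in\mathcal S}|\hat V(B)-\mathbb EB|=O_{\mathbb P}(n^{-1/2}+\epsilon_n).$$

Condition (7.2) is the finiteness of the cumulative rates assumed in [2], together with the requirement that the expected counting measures give no mass to the zeros of the denominators. The constant in the conclusion depends on the two laws.

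*Proof.* We compare with inverse censoring weights, a connection that is classical for the Kaplan–Meier estimator [18]. Define $\tilde P$, $\tilde{\boldsymbol P}$ and $\tilde V$ by replacing the weights in (7.1) with $1/G(u)$ and $1/G(u_1\vee u_2)$.

Replace $R$ by $R\wedge\tau$. Let $\lambda$ be the finite measure on $[0,\tau)$ with $\lambda([0,u))=1/G(u)-1$, and put
$$\kappa^m(\mathrm dr)=G(R^m)^{-1}\delta_{R^m}(\mathrm dr)-\mathbf 1\{r<R^m\}\lambda(\mathrm dr),$$
where $\delta_r$ is the point mass at $r$. Then $\kappa^m([u,\tau])=\mathbf 1\{u\le R^m\}/G(u)$, and so $\mathbb E\kappa^m=\delta_\tau$. Expanding $I^m(t_1\wedge r)\otimes I^m(t_2\wedge r)$ into increments shows that
$$\tilde V(B)=\frac1n\sum_m\int B\big(Z^m(\cdot\wedge r)\big)\,\kappa^m(\mathrm dr).$$
In particular, $\tilde V(B)$ is unbiased.

Stopping a path does not increase $N$. Apply Lemmas 4.3 and 5.3 on the complete diagram, once to the point mass in $\kappa^m$ and once for each $r$ in its second term. Since $q_k=O(4^{-k})$,
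$$\mathbb E\sup_{B\in\mathcal S}|\tilde V(B)-\mathbb EB|=O(n^{-1/2}).\tag{7.3}$$
Fubini's theorem applies because the suprema over $\mathcal S$ reduce to countable ones, by rounding the payment times down to finite rational grids.

The same two lemmas apply to the process that enters an additional state at time $R$. They show that $\boldsymbol I^{(n)}(\boldsymbol u^-)-G(u_1\vee u_2)\boldsymbol P(\boldsymbol u^-)$ is uniformly $O_{\mathbb P}(n^{-1/2})$. Together with (7.3) for point masses, this gives
$$\eta_n:=\sup_{\boldsymbol u,\boldsymbol j}\Big|\tilde{\boldsymbol P}_{\boldsymbol j}(\boldsymbol u^-)-\frac{\boldsymbol I^{(n)}_{\boldsymbol j}(\boldsymbol u^-)\vee\epsilon_n}{G(u_1\vee u_2)}\Big|=O_{\mathbb P}(n^{-1/2}+\epsilon_n).$$
Taking $u_1=u_2$ and $j_1=j_2$ shows that $\eta_n$ also bounds the univariate analogue. At each observed pair of jumps of one individual,
$$\Big|\boldsymbol w^m(\boldsymbol u)-\frac1{G(u_1\vee u_2)}\Big|\le\frac{|\hat{\boldsymbol P}_{\boldsymbol j}-\tilde{\boldsymbol P}_{\boldsymbol j}|(\boldsymbol u^-)+\eta_n}{\boldsymbol I^{(n)}_{\boldsymbol j}(\boldsymbol u^-)},\tag{7.4}$$
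and likewise at each single jump.

Let $W(t)$ be $1/n$ times the sum of the left-hand sides over all observed jumps and ordered pairs of jumps up to time $t$. Let $L(t)$ be the corresponding sum of the reciprocal denominators on the right. By (7.1), the absolute difference in the numerator of (7.4) is at most $2W((u_1\vee u_2)^-)$. Therefore
$$W(t)\le\int_{(0,t]}\big(2W(u^-)+\eta_n\big)L(\mathrm du),$$
and the discrete Gronwall inequality gives $W(\tau)\le\eta_ne^{2L(\tau)}$.

Condition on the individual who makes the jumps. Then $n\boldsymbol I^{(n)}_{\boldsymbol j}(\boldsymbol u^-)$ is one plus a binomial variable with parameters $n-1$ and $\pi=G(u_1\vee u_2)\boldsymbol P_{\boldsymbol j}(\boldsymbol u^-)$. Its reciprocal has mean at most $1/(n\pi)$. The factor $G$ cancels against the probability that the jumps are observed. Hence $\mathbb EL(\tau)$ is bounded by (7.2), and $W(\tau)=O_{\mathbb P}(n^{-1/2}+\epsilon_n)$.

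Finally, each summand in (7.1) is a weight times a tensor $f(t_1)\otimes g(t_2)$ with entries in $[-1,1]$. Thus $|\hat V(B)-\tilde V(B)|\le2W(\tau)$ for all $B\in\mathcal S$. Combine this with (7.3). ∎

## 8 Concluding Remarks

For capped contracts on a strongly connected diagram, consistency for one contract at a time can be strengthened to a root-$n$ guarantee for all two-dimensional contracts together. Corollary 5.2 shows where this improvement ends. The factor $\sqrt K$ is unavoidable, a first moment costs a logarithm, and under second moments the root-$n$ rate does not extend to three time points. By Theorem 6.1, the polynomial dependence on $K$ in dimension two is a cost of giving up the Markov assumption.

We have not shown that the bivariate Aalen–Johansen estimator itself attains the optimal dependence on $K$. We also do not claim that the logarithms in Theorem 6.1, or the dependence of the constants on the number of states, are sharp.

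## A Appendix

**Lemma A.1** (Bohnenblust & Hille [6]). *The coefficients of a real $d$-linear form $A$ on finite-dimensional spaces satisfy*
$$\Big(\sum_{\boldsymbol i}|A(\mathbf e_{i_1},\dots,\mathbf e_{i_d})|^{2d/(d+1)}\Big)^{(d+1)/(2d)}\le C\|A\|,$$
*where $C$ depends only on $d$.*

**Lemma A.2** (see [14, 16, 20]). *Let $\sigma_m$ be independent uniform signs.*

- *Symmetrisation: for i.i.d. $X_m$, independent of the signs, and any class of integrable functions,* $\mathbb E\sup_f|\sum_m(f(X_m)-\mathbb Ef(X_m))|\le2\,\mathbb E\sup_f|\sum_m\sigma_mf(X_m)|$.
- *Contraction: for vectors $y_m$ in a normed space and numbers $|a_m|\le1$,* $\mathbb E\|\sum_m\sigma_ma_my_m\|\le\mathbb E\|\sum_m\sigma_my_m\|$.
- *Khintchine: for $\rho\ge2$,* $\mathbb E|\sum_m\sigma_ma_m|^\rho\le C_\rho\|a\|_2^\rho$.
- *Maximal inequality: for a finite set $T$ of vectors,* $\mathbb E\max_{a\in T}|\sum_m\sigma_ma_m|\le\sqrt{2\log(2|T|)}\,\max_{a\in T}\|a\|_2$.
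- *Bonami: a polynomial $H$ of degree at most $r$ in the signs satisfies* $\|H\|_{L^4}\le3^{r/2}\|H\|_{L^2}$.

The next estimate is standard, and we include its short proof.

**Lemma A.3.** *A $d$-linear form $\theta$ on $\mathbb R^M$ with independent uniform signs as coefficients satisfies $\mathbb E\|\theta\|_{\rm op}\le C\sqrt M$.*

*Proof.* The unit sphere has a $1/(2d)$-net with at most $(1+4d)^M$ points. By multilinearity, $\|\theta\|_{\rm op}$ is at most twice the maximum of $|\theta|$ over $d$-tuples from the net. Each such value is a sum of signs whose coefficient vector has Euclidean norm one. Apply the maximal inequality. ∎

For a real matrix $\Delta$, let $\gamma_2(\Delta)$ be the infimum of $\max_l\|x_l\|\max_{l'}\|y_{l'}\|$ over all representations $\Delta_{ll'}=\langle x_l,y_{l'}\rangle$ in a Hilbert space. This is a norm.

**Lemma A.4.**

*(a) For every bilinear form $A$, we have $|\sum_{l,l'}A_{ll'}\Delta_{ll'}|\le K_G\|A\|\,\gamma_2(\Delta)$, where $K_G$ is an absolute constant.*

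*(b) We have $\gamma_2(\Delta)\le\sqrt{\operatorname{rank}\Delta}\,\max_{l,l'}|\Delta_{ll'}|$.*

*(c) If $\Delta$ vanishes outside blocks with disjoint rows and disjoint columns, then $\gamma_2(\Delta)$ is the largest $\gamma_2$-norm of a block.*

*Proof.* Part (a) is Grothendieck's inequality and part (b) is a consequence of John's theorem; see [15] for both. For (c), scale each representation so that its row vectors have norm at most one, and place the blocks in orthogonal subspaces. ∎
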